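# Support-Dependent Regret Rates for Multilateral Trade in the Large-Support Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

An intermediary posts prices to a constant number $d$ of agents with correlated valuations and observes only whether all of them accept. When each agent has at most $K$ possible valuations, the minimax regret is known to lie between $\Omega(\min\{\sqrt{K^dT},T^{2/3}\})$ and $\widetilde O(\sqrt{K^dT})$. These bounds agree for $K\le T^{1/(3d)}$. We study larger supports.

For $d\ge4$ and $K\le T^{1/(2d)}$, we show that the upper bound cannot be improved by more than a factor $K^{1/2+o(1)}$, apart from logarithms. If one or two agents have unrestricted valuations, we show that the minimax regret is $K^{(d-2)/3}T^{2/3}$, up to $K^{o(1)}$ and logarithmic factors. This holds for $K\le T^{1/(4d-2)}$ when $d\ge4$, and for $K\le T^{1/13}$ when $d=3$. Finally, for every $d\ge3$, both known bounds are polynomially loose as soon as $K$ is polynomially larger than $T^{1/(3d)}$.

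## 1 Introduction

We ask how the number of possible valuations of each agent affects the cost of learning prices in multilateral trade. In each of $T$ rounds, an intermediary makes an offer to each of $d$ agents. It earns a margin if everyone accepts, and it learns only whether this happened. Valuation vectors are i.i.d. over time, with arbitrary dependence among agents. Throughout, $d$ is a constant.

Bacchiocchi, Castiglioni, Lunghi and Marchesi (2026), henceforth BCLM, assume that every marginal has an unknown support of size at most $K$. They prove an upper bound of $O(\sqrt{K^dT}\log T)$ and a lower bound of $\Omega(\min\{\sqrt{K^dT},T^{2/3}\})$ on the regret. They leave open the *large-support regime* $K>T^{1/(3d)}$, where the two bounds separate.

For two agents, their lower bound turned out to be the right one: regret $\widetilde O(T^{2/3})$ is achievable with no assumption on the supports (Castiglioni et al., 2026c; Brüstle et al., 2026). For any constant $d$, an $\varepsilon$-optimal price vector can be found from $\widetilde O(\varepsilon^{-3})$ samples, just as for a single buyer (Castiglioni et al., 2026a). One might therefore expect support sizes to stop mattering once the regret reaches $T^{2/3}$. We show that with three or more agents they continue to matter, and we quantify how much.

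### 1.1 Our Contributions

Our main result is a lower bound for markets in which $d-1$ agents have at most $K$ valuations and the last agent has at most $M$. For $d\ge3$, $K\ge9$, $M\ge3$ and $T\ge K^d$, every algorithm has worst-case regret at least

$$
e^{-O(\sqrt{\log K})}\,\min\Big\{\sqrt{K^{d-2}MT},\ \ K^{(d-2)/3}T^{2/3},\ \ K^{-\lambda/4}T^{3/4}\Big\}
$$

(Theorem 6.4). Here and below, $\lambda=2$ if $d\ge4$ and $\lambda=3$ if $d=3$.

**How Far the Upper Bound Can Be Improved.** Take $M=K$ and $d\ge4$. For $9\le K\le T^{1/(2d)}$, the regret is at least $K^{-1/2-o(1)}\sqrt{K^dT}$. The range ends exactly where $\sqrt{K^dT}$ reaches the support-free upper bound $T^{3/4}$.

**A Tight Rate with Unrestricted Agents.** Suppose that one or two agents have arbitrary valuations and the others have at most $K$. An example is a buyer with a continuous valuation facing suppliers with few cost levels. The BCLM upper bound is then vacuous. We give an algorithm with regret $\widetilde O(K^{(d-2)/3}T^{2/3})$. Our lower bound matches it up to $K^{o(1)}$ and logarithmic factors for $K\le T^{1/(4d-2)}$, or $K\le T^{1/13}$ if $d=3$ (Corollary 7.2). In this range, each agent beyond the second multiplies the regret by about $K^{1/3}$, although it changes the sample complexity only by logarithms.

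**A Sharp Threshold.** Return to a common bound $K$, and let $\xi=K^{3d}/T\ge1$. The BCLM bounds read $T^{2/3}$ and $T^{2/3}\xi^{1/6}$. For $d\ge3$, we improve them to

$$
\Omega\Big(T^{2/3}\xi^{\frac16-\frac1{4d+2}}\Big)
\qquad\text{and}\qquad
\widetilde O\Big(T^{2/3}\xi^{\frac16-\frac1{d2^{d+1}+6}}\Big).
$$

The lower bound requires $\xi$ to be at most a small power of $T$ (Theorems 8.1 and 8.2). Hence, for $K=T^a$, each BCLM bound has the right exponent if and only if $a\le1/(3d)$. We do not determine the exact exponent for a common $K$ beyond this threshold.

### 1.2 Related Work

The $T^{2/3}$ rate for one buyer is due to Kleinberg and Leighton (2003). Pricing with finitely many unknown valuations was introduced by Cesa-Bianchi et al. (2019), and regret $\widetilde O(\sqrt{KT})$ was obtained by Bacchiocchi et al. (2025) and Lykouris et al. (2025).

Without support restrictions, Castiglioni et al. (2026a) prove regret $\widetilde O(T^{3/4})$ for every constant $d$. For $d=2$, this was lowered to $\widetilde O(T^{7/10})$ (Castiglioni et al., 2026b) before the optimal rate was found. Castiglioni et al. (2026c) ask whether $\widetilde O(T^{2/3})$ extends to more agents. Our lower bounds rule this out for every $d\ge3$. For $d\ge4$, they give $T^{(3d-2)/(4d-2)-o(1)}$.

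We borrow three ingredients from BCLM: the equal-revenue CDF $1/(4g)$, the change-of-measure scheme, and the idea of refining a mesh in proportion to the trade probability. Lower bounds that make informative actions costly are familiar from gain-from-trade maximization (Cesa-Bianchi et al., 2024). Our candidate actions are defined by digit expansions without carries, a device used by Behrend (1946). Decomposing orthants into dyadic boxes is standard in range searching, and a related decomposition underlies Castiglioni et al. (2026a). Our algorithms use successive elimination (Even-Dar et al., 2006).

## 2 Preliminaries

We use the model of BCLM. Vectors $V_1,\dots,V_T\in[0,1]^d$ are i.i.d. with unknown CDF $F(x)=\Pr(V\preceq x)$, where $\preceq$ is the coordinatewise order. In round $t$, the learner plays $x_t\in[0,1]^d$ and sees $\mathbf 1\{V_t\preceq x_t\}$. The margin $g(x)=\beta-\langle\alpha,x\rangle$ is known and satisfies $\alpha\in(0,1]^d$, $|g|\le1$ and $g(\mathbf 0)\ge0$.

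Let $\mu=gF$, $\mu^\star=\max\mu$ and $\Delta=\mu^\star-\mu$. The regret is $\mathbb E\sum_t\Delta(x_t)$. Since $\mu(\mathbf 0)\ge0$ and $\max\{g,0\}F$ is upper semicontinuous, there is a maximizer $x^\star$ with $g(x^\star)\ge0$.

We write $\mathcal R_T(K_1,\dots,K_d)$ for the minimax regret, for the worst margin, when the $i$-th marginal has at most $K_i$ support points. The learner knows $T$ and the numbers $K_i$, but not the supports. The value $K_i=\infty$ means no restriction, and $\mathcal R_T(K)=\mathcal R_T(K,\dots,K)$. Constants may depend on $d$, and $\widetilde O$ hides powers of $\log T$.

**The Hard Market.** All our lower bounds use
$$g(x)=1-\frac1d\sum_i x_i .$$
This is the normalized profit from $d$ buyers with values $1-V_i$ who are offered the prices $1-x_i$.

## 3 Why Does the Grid Construction Stop at $T^{2/3}$?

This section gives intuition only. BCLM start from $N$ equally good actions and raise the trade probability at one of them by $\varepsilon\approx\sqrt{N/T}$. To leave all other actions unchanged, they remove mass $\varepsilon$ from neighboring grid points. Each candidate therefore needs its own supply of mass. This forces $N\varepsilon=O(1)$, and hence $\varepsilon T=O(T^{2/3})$.

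To go further, many candidates must draw on the same supply. We arrange this by requiring a perturbation to vanish at the other candidates, while allowing it to be nonzero elsewhere. The learner could then play a non-candidate and test many perturbations at once. We must therefore make non-candidates costly, and ensure that each of them reveals only a small fraction of the perturbations.

## 4 Perturbations and the Support Grid

A *grid* is a set $\Gamma=\prod_i\{0,\dots,n_i-1\}$ together with strictly increasing maps $z_i:\{0,\dots,n_i-1\}\to[0,1/2]$ with $z_i(0)=0$. The index $v\in\Gamma$ represents the point $z(v)=(z_i(v_i))_i$. Put
$$\omega_i(0)=1,\qquad \omega_i(t)=z_i(t)-z_i(t-1)\quad(t\ge1),\qquad \omega(v)=\prod_i\omega_i(v_i).$$
For $f:\Gamma\to\mathbb R$, define
$$\partial f(v)=\sum_{e\in\{0,1\}^d,\ e\preceq v}(-1)^{\sum_ie_i}f(v-e).$$
Then $f(x)=\sum_{v\preceq x}\partial f(v)$, so $\partial f$ is the signed measure with CDF $f$. Write $\delta_v$ for the indicator of $\{v\}$. We use three elementary facts.

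- The indicator of $\{x\succeq v\}$ is mapped to $\delta_v$.
- The operator $\partial$ factorizes over products of functions of disjoint sets of coordinates.
- If $f=\psi\circ z$ with $\psi$ smooth, then $\partial f(v)/\omega(v)$ is an average of the mixed derivative of $\psi$ in the coordinates $\{i:v_i>0\}$. The average is over points in the convex hull of $z(\Gamma)$.

In the next lemma, $\Theta$ is the set of candidates, $\Phi$ measures the cost of leaving it, and $h_\theta$ is the perturbation that favors $\theta$.

**Lemma 4.1.** *Let $c_0=d!/(4d^d)$, $\varepsilon>0$ and $N\ge\max\{8,160\varepsilon^2T\}$. Let $\emptyset\ne\Theta\subseteq\Gamma$, $\Phi:\Gamma\to[0,1/16]$, and $h_\theta:\Gamma\to\mathbb Z$ for $\theta\in\Theta$. Suppose that:*

*(a) $\Phi(\theta)=0$, $h_\theta(\theta)=1$ and $\varepsilon|h_\theta|\le1/16$ for all $\theta\in\Theta$;*

*(b) $\partial\Phi\le c_0\omega$ and $\partial(\Phi-\varepsilon h_\theta)\le c_0\omega$ for all $\theta\in\Theta$;*

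*(c) $\frac1{|\Theta|}\sum_\theta h_\theta(x)^2\le\frac1N\big(1+\Phi(x)/\varepsilon\big)$ for all $x\in\Gamma$.*

*Then $\mathcal R_T(n_1+1,\dots,n_d+1)\ge\varepsilon T/4$, even if the learner knows the grid.*

The lemmas of Sections 4–6 are proved in Appendix A.

## 5 Construction Description

Fix $d\ge3$ and $K\ge9$, and set
$$m=d-1,\qquad k=\max\big\{8,\lceil2^{\sqrt{\log_2K}}\rceil\big\},\qquad \ell=\lfloor\log_k(K-1)\rfloor,$$
$$n=k^\ell,\qquad b=2mk,\qquad J=2(k\ell)^{2m}.$$
Write $X\lesssim X'$ if $X\le e^{C\sqrt{\log K}}X'$ for a constant $C$ depending only on $d$. Since $1\le\ell\le\sqrt{\log_2K}$, the numbers $k$, $J$, $K/n$ and $2^\ell$ are all $\lesssim1$. The construction has two further parameters, an integer $Y\ge1$ and a real $\Lambda>0$.

**The Grid.** Let $U=\{0,\dots,n-1\}^m$ and $\Gamma=U\times\{0,\dots,Y\}$, with points written $(u,y)$. Let $t^{(1)},\dots,t^{(\ell)}$ be the base-$k$ digits of $t<n$, most significant first. Define
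$$z_i(t)=\sum_{j=1}^\ell t^{(j)}b^{-j}\quad(i\le m),\qquad z_d(y)=\frac y{2Y}.$$
These maps are strictly increasing, and $z_i\le(k-1)/(b-1)\le1/(2m)$ for $i\le m$.

**A Tree of Candidates.** Let
$$P=\Big\{p\in\{0,\dots,k-1\}^m:\sum_ip_i=k-1\Big\}.$$
Its size is $\binom{k+m-2}{m-1}\ge\max\{8,\,k^{m-1}/(m-1)!\}$. A *node of level $j$* is a cube in $U$ obtained by fixing the digit vectors $u^{(1)},\dots,u^{(j)}$ to be given elements of $P$. The set $\mathcal B_j$ of such nodes has size $|P|^j$. The nodes form a tree with root $U$. Its leaves are single points, and they form a set $A$ with $|A|=|P|^\ell\gtrsim K^{d-2}$. The candidates are
$$\Theta=A\times\{1,\dots,Y\}.$$
Let $B(u)$ be the deepest node containing $u$, and let $j(u)$ be its level. Thus $u\in A$ exactly when $j(u)=\ell$. We write $\min B$ for the lower corner of a box $B$.

**Lemma 5.1.** *If a node $B$ satisfies $\min B\preceq u$, then either $u\in B$ or $B$ is a proper descendant of $B(u)$.*

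**A Perturbation with One Negative Atom.** Let $O_B(u)=\mathbf 1\{u\succeq\min B\}$. Fix $\theta=(a,s)\in\Theta$, and let $U=B_0\supset\dots\supset B_\ell=\{a\}$ be the path to $a$. Let $\mathcal S(a)$ consist of the children of $B_0,\dots,B_{\ell-1}$ that do not contain $a$. Define
$$h^0_\theta(u,y)=O_{\{a\}}(u)\,\mathbf 1\{y\ge s\}+\Big(\sum_{B\in\mathcal S(a)}O_B(u)-1\Big)\mathbf 1\{y\ge s+1\}.$$
The measure $\partial h^0_\theta$ can be negative only at $(\mathbf 0,s+1)$, and it is at least $-1$ there. This location does not depend on $a$, so $|A|$ candidates share one supply of mass.

**Decomposition into Pieces.** A *$k$-adic interval* is the set of integers $t<n$ with a given prefix of digits. For such an interval $I$, the set $\{t\ge\min I\}$ is the disjoint union of $I$ and at most $(k-1)\ell$ further $k$-adic intervals to its right. Taking products, we get for each node $B$
$$O_B=\mathbf 1_B+\sum_{R\in\mathcal F(B)}\mathbf 1_R,$$
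where $\mathcal F(B)$ consists of at most $(k\ell)^m$ products of $k$-adic intervals. Each such box lies to the right of $B$ in some coordinate. Therefore
$$R\in\mathcal F(B),\quad u\succeq\min R\quad\Longrightarrow\quad u\succeq\min B\ \text{ and }\ u\notin B.\tag{1}$$

For a non-leaf node $B$, let $\chi_B(u)=\mathbf 1\{B(u)=B\}$. We call the functions $\mathbf 1_R$ and $-\chi_B$ *pieces*. All pieces vanish on $A$; for the boxes, this follows from (1) and Lemma 5.1. Since
$$1=\mathbf 1_{\{a\}}+\sum_{B\in\mathcal S(a)}\mathbf 1_B+\sum_{j<\ell}\chi_{B_j},$$
we can write
$$h^0_\theta(u,y)=\delta_\theta(u,y)+\sum_{(\phi,e)\in\mathcal L(a)}\phi(u)\,\mathbf 1\{y\ge s+e\}.$$
The list $\mathcal L(a)$ contains, with multiplicity:

- $(\mathbf 1_R,0)$ for $R\in\mathcal F(\{a\})$;
- $(\mathbf 1_R,1)$ for $B\in\mathcal S(a)$ and $R\in\mathcal F(B)$;
- $(-\chi_{B_j},1)$ for $0\le j<\ell$.

It has at most $\ell k^m(k\ell)^m+\ell\le J$ entries. Also, at most $(\ell+1)^m+1\le J$ pieces are nonzero at any given $u$.

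**Switching Pieces Off.** A piece used by many candidates reveals a lot, so we switch it off quickly. Let $\pi_\phi$ be the expected number of occurrences of $\phi$ in $\mathcal L(a)$ for uniform $a\in A$, and ignore pieces with $\pi_\phi=0$. Put
$$D_\phi=\Big\lceil\frac Y{\Lambda\pi_\phi}\Big\rceil,\qquad w_\phi(t)=D_\phi\lceil t/D_\phi\rceil .$$
Our perturbation is
$$h_\theta(u,y)=\delta_\theta(u,y)+\sum_{(\phi,e)\in\mathcal L(a)}\phi(u)\,\mathbf 1\{s+e\le y<w_\phi(s+e)\}.\tag{2}$$
We write $\pi_R$ and $D_R$ for the parameters of $\mathbf 1_R$. For $B\in\mathcal B_j$, the piece $-\chi_B$ has $\pi=|P|^{-j}$, and we denote its period by $D_j$.

**The Reservoir and the Penalty.** Switching a piece off takes mass. We must provide this mass without changing the reward of any candidate. For a box $R\subseteq U$, define $\overline R$ by $\partial\overline R=|\partial\mathbf 1_R|$. Then $0\le\overline R\le2^m$, $\overline R=1$ on $R$, and $\overline R(u)=0$ unless $u\succeq\min R$. Set $\Psi_j=\sum_{B\in\mathcal B_j}\overline B-1$. The *reservoir* is
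$$E(u,y)=J\sum_R\Big\lfloor\frac y{D_R}\Big\rfloor\overline R(u)+\sum_{j=0}^{\ell-1}\Big\lfloor\frac y{D_j}\Big\rfloor\big(\Psi_j(u)+\Psi_{j+1}(u)\big),$$
where the first sum is over the box pieces. The *penalty* is
$$Q(u,y)=\frac{c_0}2\Big(\sum_{i=1}^mz_i(u_i)-\sum_{j=1}^\ell(k-1)b^{-j}\Big)^2.$$
We will apply Lemma 4.1 with $\Phi=Q-\varepsilon E$.

## 6 Construction Guarantees

We first show that non-candidates are costly, then that they reveal little, and then that the reservoir supplies enough mass while remaining small. The theorem follows by choosing the parameters.

**Lemma 6.1.** *We have $0\le Q\le c_0/8$. If $u\in A$, then $Q(u,y)=0$. Otherwise $Q(u,y)\ge\frac{c_0}8b^{-2j(u)-2}$. Moreover, $\partial Q\le c_0\omega$, and $\partial Q(u,y)=0$ for $y\ge1$.*

**Lemma 6.2.** *We have $|h_\theta|\le J$. If $u\in A$, then $h_\theta(u,y)=\delta_\theta(u,y)$. Otherwise $\frac1{|\Theta|}\sum_\theta h_\theta(u,y)^2\le J^2/\Lambda$.*

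**Lemma 6.3.** *Both $\partial E$ and $\partial(E+h_\theta)$ are at least $-(2\ell+1)\mathbf 1\{u=\mathbf 0,\ y\ge1\}$. If $u\in A$, then $E(u,y)=0$. Otherwise $|E(u,y)|\le2^{m+1}J^2\Lambda|P|^{-j(u)}$.*

**Theorem 6.4.** *Let $d\ge3$, with $\lambda=2$ if $d\ge4$ and $\lambda=3$ if $d=3$. There is a constant $C$ such that, for all $K\ge9$, $3\le M\le\infty$ and $T\ge K^d$,*
$$\mathcal R_T(K,\dots,K,M)\ge e^{-C\sqrt{\log K}}\min\Big\{\sqrt{K^{d-2}MT},\ K^{(d-2)/3}T^{2/3},\ K^{-\lambda/4}T^{3/4}\Big\}.$$

*Proof.* Let $\varepsilon_0T$ be the minimum in the statement, and put
$$Y=\min\big\{M-2,\ \lceil(T/K^{d-2})^{1/3}\rceil\big\}.$$
The support sizes in Lemma 4.1 are then $n+1\le K$ and $Y+2\le M$. The definition of $\varepsilon_0$ and the assumption $T\ge K^d$ give
$$\varepsilon_0Y\le2,\qquad \varepsilon_0^2T\le3K^{d-2}Y,\qquad \max\{1,\varepsilon_0^2T\}\le K^{-\lambda}\varepsilon_0^{-2}.\tag{3}$$

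For $\varepsilon>0$ to be fixed below, set
$$\Lambda=\frac{c_0}{2^{m+5}J^2\varepsilon}\ \min_{0\le j<\ell}|P|^jb^{-2j-2}.$$
Since $|P|^jb^{-2j-2}\gtrsim k^{(m-3)j}\ge K^{2-\lambda}$, we have $\Lambda\gtrsim K^{2-\lambda}/\varepsilon$. Lemmas 6.1 and 6.3 give $\varepsilon|E|\le Q/2$. Hence $\Phi=Q-\varepsilon E$ takes values in $[0,1/16]$ and vanishes when $u\in A$. When $u\notin A$,
$$\Phi(u,y)\ge q:=\frac{c_0}{16}b^{-2\ell}\gtrsim K^{-2}.$$
By Lemma 6.2, condition (c) holds with
$$N=\min\Big\{|A|Y,\ \frac{\Lambda q}{J^2\varepsilon}\Big\}.$$
The first entry is at least $8$ and is $\gtrsim K^{d-2}Y$. The second is $\gtrsim K^{-\lambda}\varepsilon^{-2}$. None of the hidden factors depends on $\varepsilon$.

Now take $\varepsilon=e^{-C'\sqrt{\log K}}\varepsilon_0$ with $C'$ large. By (3),
$$N\ge\max\{8,160\varepsilon^2T\},\qquad \varepsilon J\le\frac1{16},\qquad (2\ell+1)\varepsilon\le\frac{c_0}{2Y}.$$
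The second inequality completes condition (a). For $y=0$, condition (b) follows from $\partial Q\le c_0\omega$ and Lemma 6.3. For $y\ge1$, we have $\partial Q=0$ and $\omega(\mathbf 0,y)=1/(2Y)$, so (b) follows from Lemma 6.3 and the third inequality. Lemma 4.1 gives regret at least $\varepsilon T/4$. ∎

If $d\ge4$, $M=K$ and $T\ge K^{2d}$, the first term of the minimum is the smallest.

**Corollary 6.5.** *For $d\ge4$ and $9\le K\le T^{1/(2d)}$, we have $\mathcal R_T(K)\ge e^{-C\sqrt{\log K}}\sqrt{K^{d-1}T}$.*

## 7 A Matching Upper Bound

The middle term of Theorem 6.4 is attained even when two agents are unrestricted.

**Theorem 7.1.** *For $d\ge3$ and finite $K_1,\dots,K_{d-2}$,*
$$\mathcal R_T(K_1,\dots,K_{d-2},\infty,\infty)=\widetilde O\big((K_1\cdots K_{d-2})^{1/3}T^{2/3}\big).$$

The algorithm first finds $\widetilde O(K_i)$ useful offers for each agent $i\le d-2$. Every combination of these offers leaves a bilateral trade problem, and the algorithm runs successive elimination over these problems. Appendix B gives the proof.

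Apart from locating the offers, this algorithm shares no samples between the bilateral problems. Theorem 6.4 shows that sharing cannot improve the exponents. Indeed, its middle term is the smallest when $M\ge T^{1/3}$ and $K^{4d-8+3\lambda}\le T$.

**Corollary 7.2.** *Let $d\ge4$ and $9\le K\le T^{1/(4d-2)}$, or let $d=3$ and $9\le K\le T^{1/13}$. For all $K\le K_{d-1}\le\infty$ and $T^{1/3}\le K_d\le\infty$,*
$$e^{-C\sqrt{\log K}}K^{(d-2)/3}T^{2/3}\ \le\ \mathcal R_T(K,\dots,K,K_{d-1},K_d)\ \le\ \widetilde O\big(K^{(d-2)/3}T^{2/3}\big).$$

Some restriction on $K$ is necessary. For $K=T^a$ with $a>1/(4d-8)$, this lower bound would contradict the $\widetilde O(T^{3/4})$ upper bound.

## 8 The Threshold $K=T^{1/(3d)}$

For a common support bound, Corollary 6.5 exceeds $T^{2/3}$ only once $K^{d-1}>T^{1/3}$. A second construction shows that the regret exceeds $T^{2/3}$ immediately beyond the range settled by BCLM. Recall that $\xi=K^{3d}/T$, so $\sqrt{K^dT}=T^{2/3}\xi^{1/6}$.

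**Theorem 8.1.** *For every $d\ge3$, there is $\kappa>0$ such that, for all sufficiently large $T$ and $T^{1/(3d)}\le K\le T^{1/(3d)+\kappa}$,*
$$\mathcal R_T(K)=\Omega\big(\sqrt{K^dT}\;\xi^{-1/(4d+2)}\big).$$

We divide the grid into cubes of side $L$ and place about $L^{d-1}$ candidates on a hyperplane in each cube. At a candidate, the residue modulo $L$ of each coordinate is determined by the other coordinates. This lets us move mass one coordinate at a time without affecting any candidate, so a cube needs mass only $O(\varepsilon)$ on average. Appendix C gives the proof.

The BCLM upper bound stops being optimal at the same point.

**Theorem 8.2.** *For every $d\ge3$ and $K\ge T^{1/(3d)}$,*
$$\mathcal R_T(K)=\widetilde O\big(\sqrt{K^dT}\;\xi^{-1/(d2^{d+1}+6)}\big).$$

A dense set of near-optimal actions contains all corners of many small boxes. Most of these boxes carry little mass, and then the trade probability at one corner can be inferred from the others. Appendix D gives the proof.

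# Supplementary Materials

## A Omitted Proofs

**Proof of Lemma 4.1.** Let $H(v)=1/(4g(z(v)))\in[1/4,1/2]$. On $[0,1/2]^d$, the mixed derivative of $1/(4g)$ in any $r\le d$ distinct coordinates is $r!/(4d^rg^{r+1})\ge c_0$. Hence $\partial H\ge c_0\omega$. Define
$$F_0=H-\Phi,\qquad F_\theta=F_0+\varepsilon h_\theta .$$
These functions take values in $[1/8,9/16]$, and (b) gives $\partial F_0\ge0$ and $\partial F_\theta\ge0$. Place these masses on $z(\Gamma)$ and the remaining mass at $\mathbf 1$. This gives distributions whose $i$-th marginal has at most $n_i+1$ support points.

An action $x\ne\mathbf 1$ has the same feedback law as its rounding down to $z(\Gamma)$, and no larger reward. Extend $\Phi$ and $h_\theta$ to such actions by rounding down. The action $\mathbf 1$ has zero reward and constant feedback, and we set $\Phi=h_\theta=0$ there. Condition (c) now holds for all actions.

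Fix an algorithm, and let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of its history. Under $F_0$, the optimal reward is $1/4$ and $\Delta\ge\Phi/2$. If the regret under $F_0$ is at least $\varepsilon T/4$, we are done. Otherwise $\mathbb E_0\sum_t\Phi(x_t)\le\varepsilon T/2$, and (c) gives
$$\frac1{|\Theta|}\sum_\theta\mathbb E_0\sum_th_\theta(x_t)^2\le\frac{2T}N.\tag{4}$$

For $p'\in[1/8,9/16]$, the Bernoulli divergence satisfies
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le10(p-p')^2.$$
By the chain rule (Lattimore and Szepesvári, 2020, Chapter 15) and (4), the average of $\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)$ is at most $20\varepsilon^2T/N\le1/8$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$.

Let $X_\theta\in[0,T]$ count the rounds with $h_\theta(x_t)\ne0$. Since $h_\theta$ is integer-valued, (4) bounds the average of $\mathbb E_0X_\theta$ by $T/4$. Hence some $\theta$ has $\mathbb E_\theta X_\theta\le T/2$. Under $F_\theta$, the action $z(\theta)$ earns at least $1/4+\varepsilon/2$, while every action with $h_\theta=0$ earns at most $1/4$. The regret is therefore at least $\varepsilon T/4$. ∎

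**Proof of Lemma 5.1.** Let $j$ be the smaller of $j(u)$ and the level of $B$. Let $B'\supseteq B$ and $B''\supseteq B(u)$ be the nodes of level $j$. For $v$ in a node of level $j$, the vector $(\lfloor v_i/k^{\ell-j}\rfloor)_i$ identifies that node, and its coordinates sum to $k^j-1$. Since $\min B'\preceq u\in B''$, the vector of $B'$ is dominated by that of $B''$. Their sums agree, so $B'=B''$. If $B$ has level $j$, then $u\in B$. Otherwise $B$ is a proper descendant of $B''=B(u)$. ∎

**Proof of Lemma 6.1.** Let $\sigma$ be the expression squared in the definition of $Q$. As an affine function of $(z_1,\dots,z_m)\in[0,1/(2m)]^m$, it satisfies $|\sigma|\le1/2$. Thus $Q\le c_0/8$. Every mixed derivative of $\sigma^2$ is at most $2$, and those involving $z_d$ vanish. This proves the claims about $\partial Q$.

Write $\sigma=\sum_jb^{-j}\sigma_j$, where $\sigma_j=\sum_iu_i^{(j)}-(k-1)$ is an integer with $|\sigma_j|\le m(k-1)$. If $u\in A$, all $\sigma_j$ vanish. Otherwise the first nonzero one has index $j(u)+1$, and
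$$|\sigma|\ge b^{-j(u)-1}\Big(1-\frac{m(k-1)}{b-1}\Big)\ge\frac12\,b^{-j(u)-1}.\qquad∎$$

**Proof of Lemma 6.2.** The case $u\in A$ holds because all pieces vanish on $A$. Let $u\notin A$, and let $Z$ count the nonzero terms of the sum in (2) at $(u,y)$. Then $|h_\theta(u,y)|\le Z\le J$.

The condition $s+e\le y<w_\phi(s+e)$ says that $\{s+e,\dots,y\}$ is nonempty and contains no multiple of $D_\phi$. It holds for at most $D_\phi-1$ values of $s$. For uniform $\theta=(a,s)$, the coordinates $a$ and $s$ are independent. So each piece contributes at most $\pi_\phi(D_\phi-1)/Y\le1/\Lambda$ to $\mathbb EZ$. At most $J$ pieces are nonzero at $u$. Therefore $\mathbb EZ^2\le J\,\mathbb EZ\le J^2/\Lambda$. ∎

**Proof of Lemma 6.3.** Both $E$ and $h_\theta$ vanish for $y=0$, and so do $\partial E$ and $\partial h_\theta$. For $y\ge1$, we have $\partial E(\cdot,y)\ge\nu_y-2\ell\,\delta_{\mathbf 0}$, where
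$$\nu_y=J\sum_{R:\,D_R\mid y}|\partial\mathbf 1_R|+\sum_{j:\,D_j\mid y}\ \sum_{B\in\mathcal B_j\cup\mathcal B_{j+1}}|\partial\mathbf 1_B|\ \ge0 .$$
By (2), $\partial(h^0_\theta-h_\theta)(\cdot,y)$ is the sum of $\partial\phi$ over the entries of $\mathcal L(a)$ with $w_\phi(s+e)=y$. For these entries, $D_\phi$ divides $y$. Each box occurs at most $J$ times. Each level contributes at most one piece $-\chi_B$, and $\chi_B$ equals $\mathbf 1_B$ minus the indicators of the children of $B$. The sum is therefore at most $\nu_y$ in absolute value. Since $\partial h_\theta^0(\cdot,y)\ge-\delta_{\mathbf 0}$, the first claim follows.

Now fix $u$. If $j\le j(u)$, Lemma 5.1 shows that the only $B\in\mathcal B_j$ with $\overline B(u)\ne0$ is the one containing $u$. Hence $\Psi_j(u)=0$. If $j>j(u)$, only descendants of $B(u)$ contribute, so $|\Psi_j(u)|\le2^m|P|^{j-j(u)}$.

Suppose that a box $R$ occurs in $\mathcal L(a)$ and $\overline R(u)\ne0$. Then $R\in\mathcal F(B)$ for a node $B$ whose parent contains $a$. By (1) and Lemma 5.1, $B$ is a proper descendant of $B(u)$. This is impossible if $u\in A$, so $E(u,y)=0$ in that case. Otherwise it forces $a\in B(u)$, which has probability $|P|^{-j(u)}$. Thus
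$$\sum_R\pi_R\overline R(u)\le2^mJ|P|^{-j(u)}.$$
Using $\lfloor y/D_\phi\rfloor\le\Lambda\pi_\phi$, we conclude that
$$|E(u,y)|\le2^m\Lambda|P|^{-j(u)}\big(J^2+\ell(1+|P|)\big)\le2^{m+1}J^2\Lambda|P|^{-j(u)}.\qquad∎$$

## B Proof of Theorem 7.1

We use the following result.

**Theorem B.1** (Castiglioni et al., 2026c, Theorem 3.1). *Let seller and buyer values $(v^s,v^b)\in[0,1]^2$ be i.i.d. across rounds, with an arbitrary joint law. A learner posts $(p,q)\in[0,1]^2$, observes $\mathbf 1\{v^s\le p,\ v^b\ge q\}$, and earns $q-p$ times this bit. There is an algorithm with expected regret $O(\tau^{2/3}\log^{9/2}\tau)$ over $\tau$ rounds.*

Here and in Appendix D, to *evaluate* an action to accuracy $e$ means to average $O(e^{-2}\log T)$ fresh observations of it, so that the error exceeds $e$ with probability at most $T^{-2}$. At most $T$ evaluations fit in the horizon, so inaccurate ones add $O(1)$ to the regret. We therefore assume that all are accurate. All procedures stop when the horizon is reached.

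Let $W=K_1\cdots K_{d-2}$. We may assume $W\le T$. Let $\varepsilon\le1$ be a power of two within a factor $2$ of $(W/T)^{1/3}$.

**Finding the Offers.** Fix $i\le d-2$. Setting all other coordinates to $1$ lets us evaluate the marginal CDF $F_i$, which we do to accuracy $\varepsilon$. Starting from $[0,1]$, bisect an interval $[a,a']$ whenever
$$a'-a>\varepsilon\qquad\text{and}\qquad\widehat F_i(a')-\widehat F_i(a)>2\varepsilon .$$
In that case $(a,a']$ contains a support point, so at most $K_i$ intervals are bisected at each depth. The set $G_i$ of endpoints has size $O(K_i\log T)$. This step takes $\widetilde O(W/\varepsilon^2)$ rounds in total.

For each $i\le d-2$, take a final interval containing $x_i^\star$. Round $x_i^\star$ up if this interval has length at most $\varepsilon$, and down otherwise. Rounding down loses at most $4\varepsilon$ in trade probability. The resulting action $x'$ has $g(x')\ge g(x^\star)-d\varepsilon$ and $F(x')\ge F(x^\star)-4d\varepsilon$. Hence
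$$\mu(x')\ge g(x^\star)F(x')-d\varepsilon\ge\mu^\star-5d\varepsilon .$$

**Simulating Bilateral Trade.** Fix $w\in\prod_{i\le d-2}G_i$. For $t\in[0,1]$, define
$$p_w(t)=\frac{2+\alpha_{d-1}t}4,\qquad q_w(t)=\frac{2+g(w,0,t)}4 .$$
Both lie in $[1/4,3/4]$, and $q_w(t')-p_w(t)=g(w,t,t')/4$. Define virtual values $(v^s,v^b)=(p_w(V_{d-1}),q_w(V_d))$ if the first $d-2$ agents accept $w$, and $(v^s,v^b)=(1,0)$ otherwise. We simulate a virtual action $(p,q)$ as follows.

- If $(p,q)=(1,0)$, virtual trade is certain. If $p<p_w(0)$ or $q>q_w(0)$, it is impossible. In these cases the bit is known and the virtual profit is nonpositive. We play $\mathbf 0$.
- Otherwise we play $(w,t,t')$, where $t,t'\in[0,1]$ are the largest numbers with $p_w(t)\le p$ and $q_w(t')\ge q$. The real and virtual bits then coincide, and $g(w,t,t')\ge4(q-p)$.

The real reward is always at least four times the virtual profit. Let $\nu_w$ be the optimal expected virtual profit, and let $\nu^\star=\max_w\nu_w$. The action $x'$ shows that $4\nu^\star\ge\mu^\star-5d\varepsilon$. It thus suffices to bound the virtual regret against $\nu^\star$.

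**Elimination.** Initially all $\widetilde O(W)$ vectors $w$ are active. For $e=1,1/2,\dots,\varepsilon$, choose $\tau=\widetilde O(e^{-3})$ so that the regret in Theorem B.1 is at most $e\tau$ and $\tau\ge Ce^{-2}\log T$, with $C$ large. For each active $w$, make $\lceil C\log T\rceil$ independent runs of length $\tau$. The *score* of $w$ is the largest average realized virtual profit among these runs. Discard every $w$ whose score is more than $4e$ below the best score.

The sum of the gaps in a run is nonnegative. By Markov's inequality, it is at most $2e\tau$ with probability at least $1/2$. Combined with Azuma's inequality, this places each score in $[\nu_w-3e,\nu_w+e]$ with probability at least $1-T^{-3}$. Failures add $\widetilde O(1)$ to the regret.

In the absence of failures, an optimal $w$ stays active, and every survivor of phase $e$ has $\nu_w\ge\nu^\star-8e$. A run in phase $e$ therefore has expected virtual regret at most $17e\tau=\widetilde O(e^{-2})$. After the last phase, run the algorithm of Theorem B.1 on any survivor. The total regret is
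$$\widetilde O\big(W/\varepsilon^2+\varepsilon T+T^{2/3}\big)=\widetilde O\big(W^{1/3}T^{2/3}\big).\qquad∎$$

## C Proof of Theorem 8.1

This appendix uses Section 4, and its other notation is independent of Sections 5 and 6. Let $L=2\lceil\xi^{1/(2d+1)}\rceil$, and define
$$G_1=1,\qquad D_i=L^{d-1}G_i,\qquad G_{i+1}=G_iD_i,\qquad S=LD_d .$$
Then $S$ is a fixed power of $L\le4T^{2\kappa}$, and each $LD_i$ divides $S$. Let $n$ be the largest multiple of $S$ that is smaller than $K$. For small $\kappa$ and large $T$, we have $n\ge K/2$ and $n\ge S^{2d+4}$.

Let $\Gamma=\{0,\dots,n-1\}^d$, partitioned into cubes of side $S$ called *tiles*. For $t\ge1$, use the spacings
$$\omega_i(t)=\frac1{8n}\Big(1+L\,\mathbf 1\{L\mid t\}+LD_i\,\mathbf 1\{LD_i\mid t\}+S\,\mathbf 1\{S\mid t\}\Big).$$
They sum to at most $1/2$, so they define a grid. Let $\rho=(8n/L)^d\omega$. Recalling that $\omega_i(0)=1$, we obtain
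$$\rho(x)\ge\begin{cases}1&\text{if $L$ divides every coordinate of $x$,}\\ G_i&\text{if $LD_i$ divides $x_i$,}\\ G_d&\text{if $S$ divides some coordinate of $x$.}\end{cases}\tag{5}$$

Write $r(t)=t\bmod L$, and set
$$\sigma(x)=\sum_ir(x_i)-(L-1),\qquad \Theta=\{x:\sigma(x)=0\},\qquad \Phi=\frac{\eta\,\sigma^2}{(Ln)^2}.$$
Let $N=|\Theta|=(n/L)^d\binom{L+d-2}{d-1}\ge n^d/((d-1)!\,L)$.

The function $\sigma^2$ is a sum of $(d+1)^2$ terms, each bounded by $L^2$ in absolute value and depending on at most two coordinates. For each term $f$, we have $|\partial f|\le4L^2$. Moreover, $\partial f$ is supported on points with at most two nonzero coordinates, where $\omega\ge(8n)^{-2}$. A small constant $\eta>0$ therefore ensures $\partial\Phi\le c_0\omega/2$ and $\Phi\le1/16$.

**Lemma C.1.** *For each $v\in\Gamma$, there is $\varphi_v:\Gamma\to\mathbb Z$ that vanishes on $\Theta$, vanishes outside the tile of $v$, and satisfies*
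$$|\varphi_v|\le dG_d,\qquad \partial\varphi_v\ge\delta_v-(1+d2^d)\rho .$$

Given the lemma, define
$$h_\theta=\delta_\theta+\sum_{v\in(\theta+\{0,1\}^d)\cap\Gamma}\varphi_v,\qquad \varepsilon=c\,(L/n)^d,$$
where $c>0$ is a small constant. We check the hypotheses of Lemma 4.1.

On $\Theta$, we have $h_\theta=\delta_\theta$. Also $|h_\theta|=O(G_d)$ and $L^dG_d=S\le n$, which gives (a).

The atoms of $\partial\delta_\theta$ have size $\pm1$ and lie in $\theta+\{0,1\}^d$. Hence $\partial h_\theta\ge-2^d(1+d2^d)\rho$. Since $\varepsilon\rho=8^dc\,\omega$, this gives (b).

Condition (c) is immediate on $\Theta$. For $x\notin\Theta$, the value $h_\theta(x)$ is nonzero only if $\|x-\theta\|_\infty\le S$. Thus $\sum_\theta h_\theta(x)^2=O(S^{d+2})$. On the other hand, $d\ge3$ implies
$$\frac{\Phi(x)}\varepsilon\ge\frac{\eta\,n^{d-2}}{c\,L^{d+2}}\ge\frac\eta c\,S^{d+2}.$$
So (c) holds for small $c$.

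Finally, the choice of $L$ gives $T=O(n^{3d}L^{-2d-1})$, and hence $\varepsilon^2T=O(c^2n^d/L)$. Thus $N\ge\max\{8,160\varepsilon^2T\}$. Lemma 4.1 yields
$$\mathcal R_T(K)\ge\frac{\varepsilon T}4\ge\frac c4\,TK^{-d}\xi^{d/(2d+1)}=\frac c4\sqrt{K^dT}\;\xi^{-1/(4d+2)}.\qquad∎$$

### C.1 Proof of Lemma C.1

Let $I_i=[p_i,p_i+LD_i)$ be the interval containing $v_i$ whose left endpoint is a multiple of $LD_i$. Define
$$A_i(t)=\mathbf 1\{t\ge v_i\},\qquad B_i(t)=\sum_{q=1}^{D_i}\mathbf 1\{t\ge p_i+qL\},\qquad C_i(t)=\mathbf 1\{t\in I_i,\ r(t)\ge r(v_i)\}.$$
We have
$$C_i(t)=\sum_{q=0}^{D_i-1}\mathbf 1\{t\ge p_i+qL+r(v_i)\}-B_i(t),$$
and one of the thresholds in this sum is $v_i$. Hence $\partial C_i\ge\partial A_i-\partial B_i$. Put
$$\psi_i(x)=\prod_{j<i}B_j(x_j)\cdot C_i(x_i)\cdot\prod_{j>i}A_j(x_j).$$
All $\partial A_j$ and $\partial B_j$ are nonnegative, so telescoping gives
$$\sum_i\partial\psi_i\ \ge\ \prod_j\partial A_j-\prod_j\partial B_j\ \ge\ \delta_v-\rho .$$
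The last step uses the first case of (5).

Obtain $\widetilde\psi_i$ from $\psi_i$ by replacing $C_i(x_i)$ with
$$\mathbf 1\{x_i\in I_i\}\cdot\mathbf 1\Big\{L-1-\sum_{j\ne i}r(x_j)\ge r(v_i)\Big\}.$$
The functions $\psi_i$ and $\widetilde\psi_i$ agree on $\Theta$ and take values in $[0,G_i]$. Moreover, $\widetilde\psi_i$ depends on $x_i$ only through the factor $\mathbf 1\{x_i\in I_i\}$. So $\partial\widetilde\psi_i$ is supported where $LD_i$ divides $x_i$, and (5) gives $|\partial\widetilde\psi_i|\le2^d\rho$.

It follows that $\varphi=\sum_i(\psi_i-\widetilde\psi_i)$ vanishes on $\Theta$ and satisfies both inequalities of the lemma. Let $\varphi_v$ equal $\varphi$ on the tile of $v$ and zero elsewhere.

The function $\varphi$ vanishes unless $x\succeq(p_1,\dots,p_d)$, and this point lies in the tile. Hence $\partial\varphi_v=\partial\varphi$ on the tile. Outside the tile, $\partial\varphi_v(x)\ne0$ requires $x-e$ to lie in the tile for some $e\in\{0,1\}^d$. Then $S$ divides a coordinate of $x$, and (5) gives $|\partial\varphi_v(x)|\le2^ddG_d\le d2^d\rho(x)$. ∎

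## D Proof of Theorem 8.2

In this appendix, a *box* is a product of $d$ two-element sets. We use the theorem of Erdős (1964) that a subset of $\{1,\dots,s\}^d$ containing no box has $O(s^{d-1/2^{d-1}})$ points. Let $\gamma=1/(d2^{d-1}+1)$.

**Lemma D.1.** *Let $X\subseteq\prod_iG_i\subset[0,1]^d$ with $|G_i|\le n$, and let $0<e\le1$. One can estimate $F$ within $e$ on all of $X$ by evaluating $O(n^{d(1-\gamma)}e^{-\gamma})$ points of $X$ to accuracy $2^{-d-2}e$.*

**The Algorithm.** For $r\in\{2,1,1/2,\dots\}$, define the mesh
$$Z_i(r)=\{1-jr/\alpha_i:j=0,1,\dots\}\cap[0,1],\qquad Z(r)=\prod_iZ_i(r).$$
We may assume $K^{d(1-\gamma)}\le T$, since the claimed bound otherwise exceeds $T$. Let $\varepsilon_*\le1$ be a power of two within a factor $2$ of $(K^{d(1-\gamma)}/T)^{1/(2+\gamma)}$. Start with $G_i=\{1\}$. For $\varepsilon=1,1/2,\dots,\varepsilon_*$, perform the following stage.

1. Set $X=\prod_iG_i$. For $e=1,1/2,\dots,\varepsilon$, compute estimates $\widehat F$ within $e$ on $X$ by Lemma D.1. Then delete every $x$ with $g(x)\widehat F(x)<\max_Xg\widehat F-(12d+2)e$.
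2. For every $r$ and every remaining $x\in X\cap Z(r)$ with $r\widehat F(x)\ge4\varepsilon$, add $x_i-r/(2\alpha_i)$ to $G_i$, for each $i$ where this number is nonnegative.

After the last stage, play any remaining point of $X$ until the end.

**A Good Action Survives.** Let $x^r$ be $x^\star$ rounded up to $Z(r)$. Since $g(x^\star)\ge0$,
$$\mu^\star\le g(x^\star)F(x^r)\le\mu(x^r)+d\,rF(x^r).$$
We claim that, at the start of stage $\varepsilon$, some $r$ satisfies $x^r\in\prod_iG_i$ and $rF(x^r)\le12\varepsilon$. Initially this holds with $r=2$ and $x^r=\mathbf 1$.

Suppose it holds at stage $\varepsilon$. Then $\Delta(x^r)\le12d\varepsilon$, so Step 1 never deletes $x^r$. Consequently, every survivor of pass $e$ has gap at most $(24d+4)e$. If $r\widehat F(x^r)<4\varepsilon$, then $rF(x^r)\le6\varepsilon$. Otherwise Step 2 places $x^{r/2}$ in the grid, and $(r/2)F(x^{r/2})\le6\varepsilon$. In both cases, the claim holds at the next stage.

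**The Grid Stays Small.** Suppose that $x$ and $r$ trigger Step 2. Then $rF(x)\ge2\varepsilon$. In particular $r\ge2\varepsilon_*$, which leaves $O(\log T)$ values of $r$.

As in the gap lemma of BCLM, round each $x_i$ down to a support point $y_i$ of the $i$-th marginal. This is possible because $F(x)>0$, and it preserves $F$. Therefore
$$F(x)\sum_i\alpha_i(x_i-y_i)=\mu(y)-\mu(x)\le(24d+4)\varepsilon .$$
Hence $\alpha_i(x_i-y_i)\le(12d+2)r$. For each $r$, the coordinate $x_i\in Z_i(r)$ thus takes at most $(12d+3)K$ values over the whole run. We conclude that $|G_i|=O(K\log T)$.

**Regret.** Pass $e$ lasts $\widetilde O(K^{d(1-\gamma)}e^{-2-\gamma})$ rounds and plays only actions with gap $O(e)$. Summing over passes and stages bounds the regret by
$$\widetilde O\big(K^{d(1-\gamma)}\varepsilon_*^{-1-\gamma}+\varepsilon_*T\big)=\widetilde O\big(\sqrt{K^dT}\;\xi^{-\gamma/(4+2\gamma)}\big).$$
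Since $\gamma/(4+2\gamma)=1/(d2^{d+1}+6)$, the theorem follows. ∎

### D.1 Proof of Lemma D.1

If $n^de\le1$, evaluate every point. Otherwise let $s=\lceil(n^de)^{2^{d-1}\gamma}\rceil\le n$. Split each $G_i$ into at most $\lceil n/s\rceil$ runs of at most $s$ consecutive elements. This partitions the grid into at most $(2n/s)^d$ tiles, whose convex hulls are disjoint.

Scan the points of $X$ in each tile in lexicographic order. Select a point unless it would complete a box with points of that tile already selected. The selected set contains no box, and every skipped point is the upper corner of a box whose other corners are selected. Make a second, separate scan with the order of the first coordinate reversed. Evaluate all points selected in either scan. By Erdős's theorem, their number is
$$O\big(n^ds^{-1/2^{d-1}}\big)=O\big(n^{d(1-\gamma)}e^{-\gamma}\big).$$

For a box $\prod_i\{a_i,b_i\}$ with $a_i<b_i$, the mass of $\prod_i(a_i,b_i]$ is the alternating sum of $F$ over its corners. The corner $(b_1,\dots,b_d)$ has sign $+$, and the corner $(a_1,b_2,\dots,b_d)$ has sign $-$. So a point $x$ skipped in both scans satisfies
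$$F(x)=F^-(x)+m^-=F^+(x)-m^+ .$$
Here $F^\pm(x)$ are signed sums of the values of $F$ at $2^d-1$ evaluated points. The numbers $m^\pm\ge0$ are masses of subsets of the convex hull of the tile.

We know $F^\pm(x)$ within $e/4$. If the two estimates differ by at most $e$, their midpoint is within $e$ of $F(x)$. Otherwise, evaluate $x$ directly. In this case $m^-+m^+>e/2$, so the hull of the tile has mass greater than $e/4$. There are at most $4/e$ such tiles. Since $d2^{d-1}\gamma=1-\gamma$, they contain at most
$$4s^d/e=O\big(n^{d(1-\gamma)}e^{-\gamma}\big)$$
points in total. ∎
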